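# Posterior Sampling on Every MIMO Channel Above a Spectral Threshold, with an LWE Converse for Ill-Conditioned Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of $K$ independent symbols from a fixed PAM or square QAM alphabet in unit Gaussian noise. The channel matrix $\mathbf H$ is deterministic, and we assume only that the eigenvalues of $\mathbf H^T\mathbf H$ lie in $[\gamma,\kappa\gamma]$. We show that if $\gamma\ge(2+\varepsilon)\ln\kappa+C\ln\ln K$ for a constant $C$, the posterior can be sampled in polynomial time with inverse-polynomial total variation error, on average over the received signal. The optimal symbol and vector error probabilities are then attained to the same additive accuracy.

Conversely, let $\kappa$ be a fixed power of $K$ below $K$, and let $\gamma=(2-\varepsilon)\ln\kappa$. Under the learning with errors (LWE) assumption, every polynomial-time detector has channels on which its symbol error ratio is at least $1-\varepsilon$ times that of zero forcing, although maximum likelihood recovers the whole vector with overwhelming probability. For such condition numbers, the worst-case performance of efficient detection therefore jumps from zero forcing to Bayes-optimal at $\gamma\sim2\ln\kappa$. The results are asymptotic, and the running time is a polynomial of high degree.

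## I. Introduction

Optimal detection in multiple-input multiple-output (MIMO) systems is NP-hard when the channel and the received signal are both adversarial [2]. In a communication system, however, the symbols and the noise are random. It is the channel that may fail to follow a convenient statistical model.

Fink, Cavalcante, and Stańczak [1] illustrate the resulting gap. The message passing detector IO-LAMA [3] is individually optimal on large i.i.d. Gaussian channels under suitable conditions, but it fails on the correlated channels simulated in [1]. The superiorized detectors of [1] converge for every channel matrix, but their error probability is assessed only by simulation. This raises the question of when an efficient detector can be optimal on *every* channel.

We first give a sufficient condition that involves only the extreme singular values of the channel. Informally, a symbol is unreliable with probability about $e^{-\gamma/2}$, and a group of errors interacts strongly with at most about $\kappa$ other symbols. When $\kappa e^{-\gamma/2}$ is polylogarithmically small, we prove that two posterior samples differ by a sum of short patterns that are nearly orthogonal at the receiver (Theorem 1). A Markov chain that moves along these patterns then yields a posterior sampler (Theorem 2).

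We then show that, under LWE and for polynomially growing $\kappa$, the resulting threshold $2\ln\kappa$ cannot be lowered. Below it, even a small constant-factor improvement over zero forcing is intractable in the worst case (Theorem 3).

### A. Relation to Existing Studies on MIMO Detection

The optimality results for IO-LAMA and orthogonal AMP [3], [4] concern i.i.d. or unitarily invariant random channels. Papailiopoulos [5] attains the maximum likelihood (ML) threshold for exact recovery on i.i.d. Gaussian channels in polynomial time. That result is complementary to ours, since a square i.i.d. matrix has a very small $\gamma$. Sphere decoding has exponential expected complexity at fixed signal-to-noise ratio [6]. Markov chain detectors are analyzed in [7], [8].

For an arbitrary channel, zero forcing (ZF) recovers the whole vector once $\gamma\ge(2+\varepsilon)\ln K$. Theorem 2 replaces $K$ in this condition by $\kappa\,\mathrm{polylog}\,K$, and it provides optimal detection even where exact recovery is impossible. Related sampling results for Ising models assume a spectrum of width less than one [9], a bounded-degree interaction graph [10], or a spectral condition on all sparse principal submatrices [11]. None of these follows from bounds on $\gamma$ and $\kappa$ in our regime.

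We use the following ideas from earlier work.

- **Sampling.** Combining weak Poincaré inequalities with annealing is the approach of [12]. Galanis and Štefankovič [13], the work closest in method, derive such inequalities on sparse random graphs by exchanging components of the disagreement between two samples. The cancellation of external fields in a duplicated system is classical [14]. In our setting the interactions can be dense and polynomially large, and the main task is to construct a substitute for these components.
- **Random subdictionaries.** Their conditioning is studied for incoherent dictionaries in [15], [16], and for rejective Poisson sampling from coherent ones in [17]. Lemma 1 needs only upper bounds on inclusion probabilities. Its proof uses Maurey's sparsification, as in [18].
- **Hardness.** The converse uses the lossy-matrix technique for LWE [19]–[21]. Lattice hardness of MIMO decoding on Gaussian channels was proposed in [22] and reexamined in [23]. Lattice hardness of sparse regression is related to condition numbers in [24].

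### B. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $d_{\rm TV}$ for total variation distance. Logarithms are natural. The Gaussian tail function $Q$ satisfies $2Q(t)\le e^{-t^2/2}$ for $t\ge0$, and $Q(t)\ge t^{-2}e^{-t^2/2}$ for large $t$. The *hollow Gram matrix* of a family of vectors is its Gram matrix with the diagonal set to zero.

Fix an even $M\ge2$ and let $\mathcal A:=\{\pm1,\pm3,\dots,\pm(M-1)\}$. We use the real-valued model

$$\mathbf y=\mathbf H\mathbf s+\mathbf w,\qquad \mathbf H\in\mathbb R^{N\times K},\qquad\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I),\tag{1}$$

which covers square QAM. The symbols $s_k\in\mathcal A$ are independent of each other and of $\mathbf w$, with known positive priors $\pi_k$. The posterior on $\mathcal A^K$ is

$$\mu_{\mathbf y}(\mathbf x)\propto e^{-\|\mathbf y-\mathbf H\mathbf x\|^2/2}\prod_{k=1}^K\pi_k(x_k),$$

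and we set $\mu_{\mathbf y}=0$ outside $\mathcal A^K$. The symbol error ratio (SER) is the expected fraction of wrongly detected entries of $\mathbf s$.

**Definition 1.** For $\gamma>0$ and $\kappa\ge1$, $\mathcal H_K(\gamma,\kappa)$ is the set of matrices with $K$ columns that satisfy $\gamma\mathbf I\preceq\mathbf H^T\mathbf H\preceq\kappa\gamma\mathbf I$.

The ZF detector rounds $\mathbf H^\dagger\mathbf y$ to $\mathcal A^K$. On $\mathcal H_K(\gamma,\kappa)$, its vector error probability is at most $Ke^{-\gamma/2}$. With uniform priors, its SER is at most

$$p_{\rm ZF}(\gamma):=2(1-1/M)\,Q(\sqrt\gamma).$$

**Definition 2.** A random subset $\mathcal P$ of a finite set $\mathcal D$ is *spread with weights* $(p_a\ge0)_{a\in\mathcal D}$ if $\Pr(\mathcal T\subset\mathcal P)\le\prod_{a\in\mathcal T}p_a$ for all $\mathcal T\subset\mathcal D$.

**Fact 1** [9, Theorem 1]. Let $\nu(\boldsymbol\sigma)\propto\exp(\frac12\boldsymbol\sigma^T\mathbf B\boldsymbol\sigma)$ on $\{\pm1\}^r$, where $\mathbf 0\preceq\mathbf B\prec\mathbf I$. Let $\boldsymbol\sigma^i$ denote $\boldsymbol\sigma$ with its $i$th sign reversed. Then every function $\varphi$ satisfies

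$$(1-\|\mathbf B\|)\operatorname{Var}_\nu\varphi\le\frac12\sum_{\boldsymbol\sigma}\sum_{i=1}^r\frac{\nu(\boldsymbol\sigma)\nu(\boldsymbol\sigma^i)}{\nu(\boldsymbol\sigma)+\nu(\boldsymbol\sigma^i)}\big(\varphi(\boldsymbol\sigma)-\varphi(\boldsymbol\sigma^i)\big)^2.$$

## II. The Difference of Two Posterior Samples

The main result of this section is Theorem 1. Lemma 1 and Propositions 1 and 2 prepare its proof, and Proposition 3 turns it into a statement about a Markov chain.

We start with a general lemma. It upgrades pairwise near-orthogonality to joint near-orthogonality without any independence assumption.

**Lemma 1.** *Let $B\ge10^4$ be an integer, let $0<\eta\le B^{-9}$, and let $\mathcal D$ be a set with $2|\mathcal D|+1\le e^B$. Let $(\mathbf u_a)_{a\in\mathcal D}$ be unit vectors and $(p_a)_{a\in\mathcal D}$ nonnegative weights with $\sum_ap_a\mathbf u_a\mathbf u_a^T\preceq\eta^2\mathbf I$. Suppose that $\mathcal P\subset\mathcal D$ is spread with these weights, and that distinct $a,b\in\mathcal P$ always satisfy $|\langle\mathbf u_a,\mathbf u_b\rangle|\le\eta$. Then, with probability at least $1-e^{-B}$, the hollow Gram matrix of $(\mathbf u_a)_{a\in\mathcal P}$ has norm at most $\eta B^9$.*

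*Proof:* See Appendix A.

For the rest of this section, $\mathbf H\in\mathcal H_K(\gamma,\kappa)$ and $\ell\ge\ell_0$ is an integer, where $\ell_0$ is a sufficiently large constant depending only on $M$. We assume

$$K\le e^\ell,\qquad 2\ln(\kappa\ell^{60})\le\gamma\le2\ell,\tag{2}$$

and we set

$$q:=e^{-\gamma/2},\quad\eta:=\ell^{-27},\quad\Lambda:=\kappa\ell^{56},\quad\theta:=\Lambda q,\quad m:=\Big\lceil\frac{12\ell}{\ln(1/\theta)}\Big\rceil.$$

It follows from (2) that

$$\theta\le\ell^{-4},\qquad m\le\ell/2,\qquad\Lambda\le1/q\le e^\ell,\qquad q\kappa\gamma\le2\ell^{-59}.\tag{3}$$

**Definition 3.** A *pattern* is a nonzero vector $\mathbf a\in\mathbb Z^K$ with $\|\mathbf a\|_\infty\le M-1$. Its *size* $|\mathbf a|$ is the cardinality of its support, and $\mathbf u_{\mathbf a}:=\mathbf H\mathbf a/\|\mathbf H\mathbf a\|$. Two patterns are *linked* if their supports are disjoint and $|\langle\mathbf u_{\mathbf a},\mathbf u_{\mathbf b}\rangle|>\eta$.

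Let $\mathcal D^+$ be the smallest set that contains all patterns of size one, and that contains $\mathbf a+\mathbf b$ whenever $\mathbf a,\mathbf b\in\mathcal D^+$ are linked and both have size at most $m$. The *dictionary* of $\mathbf H$ is $\mathcal D:=\{\mathbf a\in\mathcal D^+:|\mathbf a|\le m\}$.

By induction, $\mathcal D=-\mathcal D$. The next result shows that the growth of the dictionary is governed by $\kappa$ rather than $K$.

**Proposition 1.**

(a) *Each index lies in the support of at most $2M\Lambda^{k-1}$ patterns of size $k$ in $\mathcal D^+$.*

(b) *$|\mathcal D|\le K\Lambda^m$, and $2|\mathcal D|+1\le e^{\ell^2}$.*

(c) $\sum_{\mathbf a\in\mathcal D}q^{|\mathbf a|}\mathbf u_{\mathbf a}\mathbf u_{\mathbf a}^T\preceq\eta^2\mathbf I$.

*Proof:* See Appendix B.

Now draw $\mathbf y$ from (1), draw $\mathbf x,\mathbf x'$ independently from $\mu_{\mathbf y}$, and let $\mathbf d:=(\mathbf x-\mathbf x')/2$. We write $\mathbf a\sqsubset\mathbf d$ if $\mathbf d$ agrees with $\mathbf a$ on the support of $\mathbf a$.

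**Proposition 2.** *For all $t>0$, the following hold.*

(a) *$\Pr(\mathbf a\sqsubset\mathbf d)\le q^{|\mathbf a|}$ for every pattern $\mathbf a$.*

(b) *$\Pr(|\langle\mathbf u,\mathbf H\mathbf d\rangle|>t)\le2e^{-t^2/2}$ for every unit vector $\mathbf u$.*

(c) *$\Pr(|\langle\mathbf c,\mathbf d\rangle|>2t)\le4e^{1-t}$ whenever $\|\mathbf c\|_\infty\le1$ and $q\|\mathbf c\|^2\le1$.*

*Proof:* See Appendix C.

We decompose $\mathbf d$ by the following *merging procedure*.

1. Split $\mathbf d$ into patterns of size one.
2. While two current patterns are linked, replace them by their sum. If there are several such pairs, take the first in a fixed order on pairs of supports.
3. Abort as soon as a pattern of size greater than $m$ appears.

Let $\mathcal P(\mathbf d)\subset\mathcal D$ be the final family, with $\mathcal P(\mathbf d):=\emptyset$ after an abort. We call $\mathbf d$ *regular* if there is no abort and the hollow Gram matrix of $(\mathbf H\mathbf a)_{\mathbf a\in\mathcal P(\mathbf d)}$ has norm at most $1/8$.

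**Theorem 1.** *Under (2), for every $\mathbf H\in\mathcal H_K(\gamma,\kappa)$, the vector $\mathbf d$ is regular with probability at least $1-e^{-10\ell}$.*

*Proof:* See Appendix D.

Let $\Psi$ be the following Metropolis kernel, which is reversible with respect to $\mu_{\mathbf y}$. With probability $1/2$, stay at $\mathbf x$. Otherwise, draw $\mathbf a$ uniformly from $\mathcal D$ and move to $\mathbf x-2\mathbf a$ with probability $\min\{1,\mu_{\mathbf y}(\mathbf x-2\mathbf a)/\mu_{\mathbf y}(\mathbf x)\}$.

**Proposition 3.** *Let $\omega(\mathbf y):=\Pr(\mathbf d\text{ is not regular}\mid\mathbf y)$. For every $f:\mathcal A^K\to[0,1]$ and every integer $n\ge1$,*

$$\operatorname{Var}_{\mu_{\mathbf y}}(\Psi^nf)\le\frac{4|\mathcal D|}{n}+\omega(\mathbf y).$$

*Proof:* See Appendix E.

**Remark 1.** Moves involving several symbols matter on correlated channels. If two long columns of $\mathbf H$ are almost equal, changing either symbol alone can cost a log-likelihood of order $\kappa\gamma$, whereas changing both in opposite directions is cheap. The dictionary contains this joint move.

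## III. Application to MIMO Detection

Proposition 3 does not give convergence from an arbitrary starting point. We therefore introduce the symbols one at a time and keep the state close to equilibrium throughout.

### A. A Sequence of Nested Detection Problems

Factor $\mathbf H=\mathbf W\mathbf L$, where $\mathbf W$ has orthonormal columns and $\mathbf L\in\mathbb R^{K\times K}$ is lower triangular. Then $\mathbf v:=\mathbf W^T\mathbf y$ is a sufficient statistic for $\mathbf s$.

Let $\mathbf L_k$ be the leading $k\times k$ block of $\mathbf L$. The vector $(v_1,\dots,v_k)$ follows model (1) with channel $\mathbf L_k$ and input $(s_1,\dots,s_k)$. Since $\mathbf L_k$ and $\mathbf L_k^{-1}$ are submatrices of $\mathbf L$ and $\mathbf L^{-1}$, we have $\mathbf L_k\in\mathcal H_k(\gamma,\kappa)$.

Denote the posterior, dictionary, and kernel of the $k$th problem by $\mu_k$, $\mathcal D_k$, and $\Psi_k$. For $k=0$, the only state is the empty vector and the kernel is the identity. Then $\mu_K=\mu_{\mathbf y}$, and

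$$\mu_k(\mathbf x,t)\propto\mu_{k-1}(\mathbf x)\,\pi_k(t)\,g_k(\mathbf x,t),\tag{4}$$

where

$$g_k(\mathbf x,t):=\exp\Big(-\tfrac12\big(v_k-\textstyle\sum_{j<k}L_{kj}x_j-L_{kk}t\big)^2\Big)\le1.$$

### B. Summary of the Proposed Algorithm

Algorithm 1 implements (4) by rejection sampling. After each rejection, it refreshes the state with the Metropolis kernel.

**Algorithm 1: Successive posterior sampling**

*Input:* $\mathbf H$, $\mathbf y$, the priors, $\gamma$, $\kappa$, and an accuracy $\delta$.

*Parameters:* $\ell:=\max\{\ell_0,\lceil\ln(K/\delta)\rceil\}$ and $n_{\max}:=\lceil e^{3\ell}\rceil$.

1. If $\gamma>2\ell$, return the ZF estimate.
2. Compute $\mathbf L$, $\mathbf v$, and $\mathcal D_1,\dots,\mathcal D_{K-1}$. Let $\mathbf x$ be the empty vector.
3. For $k=1,\dots,K$, perform up to $n_{\max}$ trials of the following form.
   - Draw $t\sim\pi_k$.
   - With probability $g_k(\mathbf x,t)$, append $t$ to $\mathbf x$ and end stage $k$.
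   - Otherwise, apply $\lceil e^{10\ell}\rceil|\mathcal D_{k-1}|$ steps of $\Psi_{k-1}$ to $\mathbf x$.

   If all trials of the stage fail, append the symbol $1$.
4. Return $\mathbf x$.

### C. Optimality of the Proposed Algorithm

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\ell$ be as in Algorithm 1. Suppose that*

$$\gamma\ge(2+\varepsilon)(\ln\kappa+60\ln\ell).\tag{5}$$

*Then, for every $\mathbf H\in\mathcal H_K(\gamma,\kappa)$, the output law $\hat\mu_{\mathbf y}$ of Algorithm 1 satisfies*

$$\mathbb E_{\mathbf y}\,d_{\rm TV}(\hat\mu_{\mathbf y},\mu_{\mathbf y})\le\delta.$$

*The algorithm uses $O(NK^2)+(K/\delta)^{O(1/\varepsilon)}$ operations, where the constants depend only on $M$.*

*Proof:* See Appendix F.

**Corollary 1.** *Under the assumptions of Theorem 2, $n:=\lceil M/\delta^2\rceil$ independent runs of Algorithm 1 yield:*

(a) *an estimate of each posterior marginal with expected $\ell_1$ error at most $3\delta$;*

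(b) *a detector whose error probability for each symbol exceeds the minimum by at most $3\delta$;*

(c) *a detector whose vector error probability exceeds the minimum by at most $2\delta$.*

*Proof:* An empirical marginal has expected $\ell_1$ distance at most $\sqrt{M/n}\le\delta$ from the corresponding marginal of $\hat\mu_{\mathbf y}$. With Theorem 2, this gives (a). Choosing the most frequent symbol loses at most the $\ell_1$ error, which gives (b).

For (c), return the sample of largest posterior weight. Let $p^\star:=\max_{\mathbf x}\mu_{\mathbf y}(\mathbf x)$ and $\tau:=d_{\rm TV}(\hat\mu_{\mathbf y},\mu_{\mathbf y})$. Given $\mathbf y$, the loss is at most $p^\star(1-(p^\star-\tau)_+)^n\le\tau+1/n$. ∎

**Comment 1.** Theorem 2 reaches far below the exact recovery regime. With uniform priors, the matched filter bound shows that every detector has SER at least $p_{\rm ZF}(\kappa\gamma)$. For fixed $\kappa$, inverse-polynomial $\delta$, and equality in (5), even the optimal detector therefore makes $K/\mathrm{polylog}\,K$ errors on average, on every channel in the class.

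**Comment 2.** We count real arithmetic, elementary functions, and random draws at unit cost, but polynomial bit precision suffices. Rounding $\mathbf H$ finely to a rational matrix changes the law of $(\mathbf s,\mathbf y)$ negligibly. The link tests depend only on $\mathbf L_k^T\mathbf L_k$, a Schur complement of $\mathbf H^T\mathbf H$, so they can then be evaluated exactly. The acceptance probabilities are needed only to inverse-polynomial accuracy.

## IV. Hardness Below the Threshold

In this section the priors are uniform. An *efficient detector* is a randomized polynomial-time algorithm that reads $\mathbf H$ and $\mathbf y$ to polynomially many bits.

**Assumption 1 (LWE).** Fix any integer $b\ge2$ and any polynomially bounded $n=n(\lambda)$. Let $P$ be the least prime above $\lambda^b$. Draw $\mathbf C\in\mathbb Z_P^{n\times\lambda}$ and $\mathbf v\in\mathbb Z_P^\lambda$ uniformly, and let $\mathbf e$ have i.i.d. rounded $\mathcal N(0,\lambda)$ entries. Then no randomized polynomial-time algorithm distinguishes $(\mathbf C,\mathbf C\mathbf v+\mathbf e\bmod P)$ from a uniform pair with non-negligible advantage.

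This is the standard decision LWE assumption with polynomial modulus. Regev [19] bases it on the quantum worst-case hardness of approximating lattice problems within polynomial factors.

**Theorem 3.** *Fix $\alpha,\varepsilon\in(0,1)$, and let $\kappa=K^\alpha$ and $\gamma=(2-\varepsilon)\ln\kappa$. Under Assumption 1, there is $c>0$ with the following property. For every efficient detector and infinitely many $K$, some $\mathbf H\in\mathcal H_K(\gamma,\kappa)$ with $N\le2K$ satisfies both of the following.*

(a) *The ML detector has vector error probability at most $e^{-K^c}$.*

(b) *The given detector has SER at least $(1-\varepsilon)p_{\rm ZF}(\gamma)$.*

*Proof:* See Appendix G.

**Remark 2.** Let $\kappa=K^\alpha$ with $\alpha\in(0,1)$, and let $\gamma=\varrho\ln\kappa$ for a fixed $\varrho>1$. Consider the excess SER over the optimal detector, maximized over $\mathcal H_K(\gamma,\kappa)$.

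- If $\varrho>2$, Corollary 1 makes this excess smaller than any prescribed inverse power of $K$, in polynomial time.
- If $\varrho=2-\varepsilon$, then under LWE every efficient detector has an excess of at least $(1-\varepsilon-o(1))p_{\rm ZF}(\gamma)=K^{-\alpha\varrho/2+o(1)}$ for infinitely many $K$. ZF already guarantees an excess of at most $p_{\rm ZF}(\gamma)$.

Hence, under LWE, the coefficient $2$ of $\ln\kappa$ in (5) is optimal.

## V. Conclusion

We showed that a condition on the extreme singular values suffices for polynomial-time posterior sampling, and hence for optimal detection up to inverse-polynomial error, on every channel matrix that satisfies it. For polynomially growing condition numbers, and assuming LWE, the threshold $2\ln\kappa$ is exact to first order.

Two questions remain open. We do not know whether the term of order $\ln\ln K$ in (5) is necessary, so the threshold is not determined for bounded $\kappa$. Moreover, our constants are far too large for practical array sizes, and it is unknown whether a detector with the per-iteration cost of those in [1] can achieve the same guarantee.

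## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol\Gamma$ be the hollow Gram matrix of $(\mathbf u_a)_{a\in\mathcal P}$, and let $\rho:=\|\boldsymbol\Gamma\|$. We define two likely events and then argue deterministically.

**(E1)** *Every row of $\boldsymbol\Gamma$ has squared norm at most $3B\eta^2$.*

Fix $a\in\mathcal D$. Let $t_b:=\langle\mathbf u_a,\mathbf u_b\rangle^2/\eta^2$ if this number is at most one, and $t_b:=0$ otherwise. Then $\sum_bp_bt_b\le1$. Expanding the product and using Definition 2 gives

$$\mathbb E\exp\Big(\sum_{b\in\mathcal P}t_b\Big)\le\mathbb E\prod_{b\in\mathcal P}(1+2t_b)\le\prod_{b\in\mathcal D}(1+2p_bt_b)\le e^2.$$

If $a\in\mathcal P$, its row has squared norm $\eta^2\sum_{b\in\mathcal P}t_b$. By Markov's inequality and a union bound, (E1) fails with probability at most $e^{2-2B}$.

**(E2)** *For every $s\ge1$ and every sum $\mathbf g$ of $s$ vectors from $\{\mathbf 0\}\cup\{\pm\mathbf u_a:a\in\mathcal D\}$, fewer than $3Bs$ elements $b\in\mathcal P$ satisfy $|\langle\mathbf g,\mathbf u_b\rangle|>\eta\|\mathbf g\|/\sqrt s$.*

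For fixed $\mathbf g$, the elements of $\mathcal D$ that satisfy this inequality have total weight at most $s$. So $\mathcal P$ contains $r=3Bs$ of them with probability at most $s^r/r!\le(es/r)^r\le e^{-r}$. There are at most $e^{Bs}$ choices of $\mathbf g$. Summing over $s$ shows that (E2) fails with probability at most $2e^{-2B}$.

Both events therefore hold with probability at least $1-e^{-B}$. Assume that they do, and put

$$R:=B^6,\qquad\beta:=\rho\sqrt{6B/R}+4R\eta(1+\rho).$$

*Claim.* Let $\mathcal X,\mathcal Y\subset\mathcal P$ be disjoint sets with at most $k$ elements each. If $\mathbf c$ is supported in $\mathcal X$ and $\|\mathbf c\|\le1$, then

$$\sum_{b\in\mathcal Y}|(\boldsymbol\Gamma\mathbf c)_b|\le\beta\sqrt k.\tag{6}$$

For $k\le R$, (E1) bounds the sum by $k\eta\sqrt{3B}\le R\eta\sqrt k$.

Let $k>R$ and $s:=\lceil k/R\rceil\le2k/R$. Let $\boldsymbol\xi$ be $\operatorname{sign}(c_a)$ times the $a$th coordinate vector with probability $|c_a|/\sqrt k$, and zero with the remaining probability. This is well defined because $\|\mathbf c\|_1\le\sqrt k$. Let $\tilde{\mathbf c}$ be the average of $s$ independent copies of $\sqrt k\,\boldsymbol\xi$, and let $\mathbf U$ have columns $(\mathbf u_a)_{a\in\mathcal P}$. Then $\mathbb E\tilde{\mathbf c}=\mathbf c$, and by (E1),

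$$\mathbb E\|\boldsymbol\Gamma(\tilde{\mathbf c}-\mathbf c)\|^2\le3BR\eta^2,\qquad\mathbb E\|\mathbf U(\tilde{\mathbf c}-\mathbf c)\|^2\le R.$$

Fix a realization in which both squared norms are at most twice these bounds. The vector $\mathbf g:=\mathbf U\tilde{\mathbf c}$ is a multiple of a sum as in (E2), and $\|\mathbf g\|\le\sqrt{1+\rho}+\sqrt{2R}$. Since $\mathcal X\cap\mathcal Y=\emptyset$, we have $(\boldsymbol\Gamma\tilde{\mathbf c})_b=\langle\mathbf g,\mathbf u_b\rangle$ for $b\in\mathcal Y$.

There are at most $6Bk/R$ exceptional elements in (E2). By the Cauchy–Schwarz inequality, they contribute at most $\rho\sqrt{6Bk/R}$ to (6). The other elements contribute at most

$$\sqrt k\,\|\boldsymbol\Gamma(\tilde{\mathbf c}-\mathbf c)\|+\frac{k\eta\|\mathbf g\|}{\sqrt s}\le\eta\sqrt k\big(\sqrt{6BR}+\sqrt R\,\|\mathbf g\|\big)\le4R\eta(1+\rho)\sqrt k.$$

This proves the claim.

Now take a unit vector $\mathbf z$ with $|\mathbf z^T\boldsymbol\Gamma\mathbf z|=\rho$. Since $\boldsymbol\Gamma$ has zero diagonal, averaging over random bipartitions of $\mathcal P$ gives a splitting $\mathbf z=\mathbf z_1+\mathbf z_2$ with disjoint supports and $|\mathbf z_1^T\boldsymbol\Gamma\mathbf z_2|\ge\rho/4$.

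Sort the entries of $\mathbf z$ by decreasing magnitude, and let group $i\ge0$ consist of the ranks in $[2^i,2^{i+1})$. There are at most $2B$ groups. Group $i$ has at most $2^i$ entries, each of magnitude at most $2^{-i/2}$.

Expand $\mathbf z_1^T\boldsymbol\Gamma\mathbf z_2$ over pairs $(i,j)$ of groups. To each term apply (6) with $k=2^{\max\{i,j\}}$, taking as $\mathbf c$ the part with the smaller group index. Each term is then at most $\beta$ in magnitude. Hence

$$\rho\le16B^2\beta=16\sqrt{6/B}\,\rho+64B^8\eta(1+\rho)\le\rho/2+64B^8\eta,$$

and so $\rho\le128B^8\eta\le\eta B^9$. ∎

### B. Proof of Proposition 1

(a) Fix a pattern $\mathbf a$ and let $\mathbf c:=\mathbf H^T\mathbf u_{\mathbf a}$, so that $\|\mathbf c\|^2\le\kappa\gamma$. If $\mathbf b$ is linked to $\mathbf a$ and $|\mathbf b|\le m$, then

$$|\langle\mathbf c,\mathbf b\rangle|>\eta\|\mathbf H\mathbf b\|\ge\eta\sqrt\gamma\,\|\mathbf b\|.$$

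By the Cauchy–Schwarz inequality, the support of $\mathbf b$ contains an index $j$ with $c_j^2>\eta^2\gamma/m$. There are at most $\Delta:=\kappa m/\eta^2\le\kappa\ell^{55}$ such indices.

Let $n_k$ be the largest number of size-$k$ patterns in $\mathcal D^+$ whose supports contain a given index. For $k\ge2$, each of these is a sum of two linked members of $\mathcal D$, one of which covers that index. Therefore

$$n_1\le2M,\qquad n_k\le\Delta\sum_{i=1}^{k-1}n_in_{k-i}.$$

This is the Catalan recursion. The $(k-1)$th Catalan number is at most $4^{k-1}$, so $n_k\le2M(8M\Delta)^{k-1}\le2M\Lambda^{k-1}$.

(b) By (a) and (3), $|\mathcal D|\le4MK\Lambda^{m-1}\le K\Lambda^m\le e^{\ell+\ell^2/2}$.

(c) For any $\mathbf g$, the Cauchy–Schwarz inequality and $\|\mathbf H\mathbf a\|^2\ge\gamma\|\mathbf a\|^2$ give

$$\langle\mathbf g,\mathbf u_{\mathbf a}\rangle^2\le\frac1\gamma\sum_{j\in\operatorname{supp}\mathbf a}(\mathbf H^T\mathbf g)_j^2.$$

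Using (a), we obtain

$$\sum_{\mathbf a\in\mathcal D}q^{|\mathbf a|}\langle\mathbf g,\mathbf u_{\mathbf a}\rangle^2\le\frac{\|\mathbf H^T\mathbf g\|^2}{\gamma}\sum_{k\ge1}2Mq\theta^{k-1}\le4Mq\kappa\|\mathbf g\|^2.$$

Finally, $4Mq\kappa\le4M\ell^{-60}\le\eta^2$. ∎

### C. Proof of Proposition 2

Both $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y)$ have the law of $(\mathbf s,\mathbf y)$. Thus $\mathbf y-\mathbf H\mathbf x'$ and $\mathbf y-\mathbf H\mathbf x$ are each standard Gaussian. Their difference is $2\mathbf H\mathbf d$, so a union bound gives (b).

Let $\mathbf z:=\mathbf H^\dagger\mathbf y+\boldsymbol\zeta$, where $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I-(\mathbf H^T\mathbf H)^{-1})$ is independent of everything else. Then $\mathbf z-\mathbf x$ and $\mathbf z-\mathbf x'$ each have law $\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I)$.

(a) If $\mathbf a\sqsubset\mathbf d$, then $\langle\mathbf a,\mathbf x-\mathbf z\rangle+\langle\mathbf a,\mathbf z-\mathbf x'\rangle=2\|\mathbf a\|^2$. One of the two terms is therefore at least $\|\mathbf a\|^2$. This has probability at most $2Q(\sqrt\gamma\|\mathbf a\|)\le q^{|\mathbf a|}$.

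(c) Round each entry of $\mathbf z$ to the nearest odd integer to obtain $\mathbf r$. Let $\mathbf e:=(\mathbf r-\mathbf x)/2$ and $\mathbf e':=(\mathbf r-\mathbf x')/2$, so that $\mathbf d=\mathbf e'-\mathbf e$.

Since $e_j$ is the integer nearest to $(z_j-x_j)/2$, the entries of $\mathbf e$ are i.i.d. and symmetric, with $\Pr(|e_j|=k)\le q^{(2k-1)^2}$ for $k\ge1$. For $|\tau|\le1$, and since $q$ is small,

$$\mathbb E\exp(\tau e_j)\le1+\tau^2\sum_{k\ge1}q^{(2k-1)^2}(\cosh k-1)\le1+q\tau^2.$$

Hence $\mathbb E\exp(\pm\langle\mathbf c,\mathbf e\rangle)\le\exp(q\|\mathbf c\|^2)\le e$, and the same holds for $\mathbf e'$. Markov's inequality and a union bound give (c). ∎

### D. Proof of Theorem 1

*Step 1: The procedure rarely aborts.* An abort produces a pattern $\mathbf a\in\mathcal D^+$ with $|\mathbf a|>m$ and $\mathbf a\sqsubset\mathbf d$. By Propositions 1(a) and 2(a), this has probability at most

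$$K\sum_{k>m}2Mq\theta^{k-1}\le K\theta^m\le e^{-11\ell}.$$

*Step 2: The directions are nearly orthogonal.* If a nonempty family $\mathcal T$ is contained in $\mathcal P(\mathbf d)$, its members have disjoint supports and their sum $\mathbf a$ satisfies $\mathbf a\sqsubset\mathbf d$. By Proposition 2(a), $\mathcal P(\mathbf d)$ is therefore spread with weights $q^{|\mathbf a|}$. No two of its members are linked.

By Proposition 1, Lemma 1 applies with $B=\ell^2$. Except with probability $e^{-\ell^2}$, the hollow Gram matrix $\boldsymbol\Gamma$ of $(\mathbf u_{\mathbf a})_{\mathbf a\in\mathcal P(\mathbf d)}$ thus satisfies $\|\boldsymbol\Gamma\|\le\ell^{-9}$.

*Step 3: The received patterns are short.* For $\mathbf a\in\mathcal D$, let $\mathcal J_{\mathbf a}$ be the set of indices at which $\mathbf H^T\mathbf u_{\mathbf a}$ exceeds one in magnitude. Let $\mathbf c_{\mathbf a}$ be $\mathbf H^T\mathbf u_{\mathbf a}$ with those entries set to zero. Both $|\mathcal J_{\mathbf a}|$ and $\|\mathbf c_{\mathbf a}\|^2$ are at most $\kappa\gamma$. With $t:=3\ell^2$, consider the conditions

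$$|\langle\mathbf u_{\mathbf a},\mathbf H\mathbf d\rangle|\le t,\qquad|\langle\mathbf c_{\mathbf a},\mathbf d\rangle|\le2t,\qquad|\mathcal J_{\mathbf a}\cap\operatorname{supp}\mathbf d|<t.\tag{7}$$

By Proposition 2 and (3), they fail with probabilities at most $2e^{-t^2/2}$, $4e^{1-t}$, and $(2Mq\kappa\gamma)^t\le e^{-t}$, respectively. So (7) holds for all $\mathbf a\in\mathcal D$, except with probability $e^{-\ell^2}$.

Assume that none of the failures in Steps 1–3 occurs and that $\mathbf d\ne\mathbf 0$. Let $\mathbf a\in\mathcal P(\mathbf d)$ maximize $E:=\|\mathbf H\mathbf a\|$. Let $\mathcal T$ consist of $\mathbf a$ and the members of $\mathcal P(\mathbf d)$ whose supports meet $\mathcal J_{\mathbf a}$, so that $|\mathcal T|\le t$.

Every member $\mathbf b\notin\mathcal T$ satisfies $\langle\mathbf u_{\mathbf a},\mathbf H\mathbf b\rangle=\langle\mathbf c_{\mathbf a},\mathbf b\rangle$. Consequently,

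$$\langle\mathbf u_{\mathbf a},\mathbf H\mathbf d\rangle=E+\sum_{\mathbf b\in\mathcal T\setminus\{\mathbf a\}}\langle\mathbf u_{\mathbf a},\mathbf H\mathbf b\rangle+\langle\mathbf c_{\mathbf a},\mathbf d\rangle-\sum_{\mathbf b\in\mathcal T}\langle\mathbf c_{\mathbf a},\mathbf b\rangle.$$

The terms of the first sum are at most $\eta E$ in magnitude, and those of the second are at most $mM$. By (7), $E\le3t+t\eta E+tmM$. Since $t\eta\le1/2$, we get $E\le2t(3+mM)\le\ell^4$.

The hollow Gram matrix of $(\mathbf H\mathbf b)_{\mathbf b\in\mathcal P(\mathbf d)}$ therefore has norm at most $E^2\|\boldsymbol\Gamma\|\le1/\ell\le1/8$. The total failure probability is at most $e^{-11\ell}+2e^{-\ell^2}\le e^{-10\ell}$. ∎

### E. Proof of Proposition 3

Fix $\mathbf y$ and write $\mu:=\mu_{\mathbf y}$. Consider a pair $(\mathbf x,\mathbf x')$ whose half-difference $\mathbf d$ is regular. Let $\mathcal P(\mathbf d)=\{\mathbf a_1,\dots,\mathbf a_r\}$ and $\bar{\mathbf x}:=(\mathbf x+\mathbf x')/2$. For $\boldsymbol\sigma\in\{\pm1\}^r$, put $\mathbf x_{\boldsymbol\sigma}:=\bar{\mathbf x}+\sum_i\sigma_i\mathbf a_i$. The pair $(\mathbf x_{\boldsymbol\sigma},\mathbf x_{-\boldsymbol\sigma})$ arises from $(\mathbf x,\mathbf x')$ by exchanging entries on some of the supports.

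The merging procedure makes the same merges on $\sum_i\sigma_i\mathbf a_i$ as on $\mathbf d$. Indeed, every intermediate pattern lies within one final pattern, so it changes only by a global sign, and this does not affect links. Hence all $2^r$ pairs are regular, and the regular pairs are partitioned into classes of this form.

Exchanging entries preserves the product of the priors. By the parallelogram identity,

$$\mu(\mathbf x_{\boldsymbol\sigma})\mu(\mathbf x_{-\boldsymbol\sigma})\propto\exp\Big(-\big\|\textstyle\sum_i\sigma_i\mathbf H\mathbf a_i\big\|^2\Big)\propto\exp(-\boldsymbol\sigma^T\mathbf J\boldsymbol\sigma),$$

where $\mathbf J$ is the hollow Gram matrix of $(\mathbf H\mathbf a_i)_i$. Let $\nu$ be this law on $\{\pm1\}^r$. Fact 1 applies with $\mathbf B=\frac14\mathbf I-2\mathbf J$, which satisfies $\mathbf 0\preceq\mathbf B\preceq\frac12\mathbf I$.

Put $\varphi(\boldsymbol\sigma):=f(\mathbf x_{\boldsymbol\sigma})$. Since $\nu$ is symmetric,

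$$\mathbb E_\nu\big(\varphi(\boldsymbol\sigma)-\varphi(-\boldsymbol\sigma)\big)^2\le4\operatorname{Var}_\nu\varphi\le4\sum_{\boldsymbol\sigma,i}\min\{\nu(\boldsymbol\sigma),\nu(\boldsymbol\sigma^i)\}\big(\varphi(\boldsymbol\sigma)-\varphi(\boldsymbol\sigma^i)\big)^2.$$

Now use $\operatorname{Var}_\mu f=\frac12\mathbb E(f(\mathbf x)-f(\mathbf x'))^2$, sum over the classes, and bound the squared difference by one on irregular pairs. This gives

$$\operatorname{Var}_\mu f\le\omega(\mathbf y)+2\sum_{\mathbf x,\mathbf x'}\sum_{\mathbf a\in\mathcal D}\min\{\mu(\mathbf x)\mu(\mathbf x'),\,\mu(\mathbf x-2\mathbf a)\mu(\mathbf x'+2\mathbf a)\}\big(f(\mathbf x)-f(\mathbf x-2\mathbf a)\big)^2,$$

where terms involving points outside $\mathcal A^K$ are zero. The sum of the minimum over $\mathbf x'$ is at most $\min\{\mu(\mathbf x),\mu(\mathbf x-2\mathbf a)\}$. On the other hand,

$$\langle f,(I-\Psi)f\rangle_\mu=\frac1{4|\mathcal D|}\sum_{\mathbf x}\sum_{\mathbf a\in\mathcal D}\min\{\mu(\mathbf x),\mu(\mathbf x-2\mathbf a)\}\big(f(\mathbf x)-f(\mathbf x-2\mathbf a)\big)^2.$$

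Therefore $\operatorname{Var}_\mu f\le8|\mathcal D|\langle f,(I-\Psi)f\rangle_\mu+\omega(\mathbf y)$.

Apply this to $\Psi^nf$, which also takes values in $[0,1]$. The kernel $\Psi$ is self-adjoint with spectrum in $[0,1]$, and $z^{2n}(1-z)\le1/(2n)$ on that interval. The result follows. ∎

### F. Proof of Theorem 2

If $\gamma>2\ell$, the expected total variation distance equals the ZF vector error probability, which is at most $Ke^{-\ell}\le\delta$. Otherwise, (2) holds for all the nested problems.

*One stage.* Fix $\mathbf v$ and $k$, and suppose that stage $k$ starts from an exact sample of $\mu:=\mu_{k-1}$. Put

$$\bar g(\mathbf x):=\sum_t\pi_k(t)g_k(\mathbf x,t),\qquad G:=\mathbb E_\mu\bar g.$$

Let $f_j(\mathbf x)\mu(\mathbf x)$ be the probability that the first $j-1$ trials fail and the state is then $\mathbf x$. Let $n$ be the number of Metropolis steps per trial. By reversibility,

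$$f_1=1,\qquad f_{j+1}=\Psi_{k-1}^n\big((1-\bar g)f_j\big).$$

These functions take values in $[0,1]$. With $\bar f_j:=\mathbb E_\mu f_j$, Proposition 3 gives

$$\mathbb E_\mu|f_j-\bar f_j|\le\xi:=(4e^{-10\ell}+\omega)^{1/2},$$

where $\omega$ refers to problem $k-1$ and is zero for $k=1$. It follows that $\bar f_{j+1}\le(1-G)\bar f_j+\xi$. Hence all trials fail with probability $F\le e^{-Gn_{\max}}+n_{\max}\xi$.

The accepted outputs have sub-probability mass function $\sum_{j\le n_{\max}}f_j(\mathbf x)\mu(\mathbf x)\pi_k(t)g_k(\mathbf x,t)$, of total mass $1-F$. Replacing each $f_j$ by $\bar f_j$ changes it by at most $n_{\max}\xi$ in $\ell_1$ norm. By (4), the result is $Z\mu_k$ for some $Z\ge1-F-n_{\max}\xi$. The output law of the stage is therefore within total variation distance

$$F+2n_{\max}\xi\le e^{-Gn_{\max}}+3n_{\max}\xi\tag{8}$$

of $\mu_k$.

*Averaging over $\mathbf v$.* By Theorem 1 and Jensen's inequality, $\mathbb E\xi\le\sqrt5\,e^{-5\ell}$. So the last term of (8) has mean at most $14e^{-2\ell}$.

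For the first term, note that $G=\sqrt{2\pi}\,p(v_k)$, where $p$ is the conditional density of $v_k$ given $v_1,\dots,v_{k-1}$. Since $ze^{-cz}\le1/(ec)$ for $c>0$,

$$\int_{-e^\ell}^{e^\ell}p(v)\,e^{-\sqrt{2\pi}\,n_{\max}p(v)}\,dv\le\frac{e^\ell}{n_{\max}}\le e^{-2\ell}.$$

By (2) and (3), the noiseless part of $v_k$ is at most $M\sqrt{\kappa\gamma K}\le e^\ell/2$ in magnitude. Hence $\Pr(|v_k|>e^\ell)\le e^{-2\ell}$. Altogether, (8) has mean at most $16e^{-2\ell}\le e^{-\ell}$.

*All stages.* Given $\mathbf v$, each stage is a Markov kernel, so it does not increase total variation distance. The errors of the stages therefore add, and their total mean is at most $Ke^{-\ell}\le\delta$.

*Complexity.* By (5), $\theta\le\Lambda^{-\varepsilon/2}$. Thus $m\ln\Lambda\le24\ell/\varepsilon+\ell$, and Proposition 1(b) gives $|\mathcal D_k|\le e^{26\ell/\varepsilon}$. Each dictionary can be built in order of increasing size with at most $|\mathcal D_k|^2$ link tests. The factorization costs $O(NK^2)$ operations, and everything else costs $e^{O(\ell/\varepsilon)}=(K/\delta)^{O(1/\varepsilon)}$. ∎

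### G. Proof of Theorem 3

We construct two families of channels that are indistinguishable under LWE. On the first, ML is almost always correct. On the second, no detector of any complexity does much better than ZF.

*Construction.* Fix integers $b\ge2500M/\varepsilon^2$ and $h\ge(4b+16)/(\alpha\varepsilon)$. For large $\lambda$, let $K:=\lambda^h$, so that $\kappa^{\varepsilon/2}\ge\lambda^{2b+8}$. Let $P\le2\lambda^b$ be the prime in Assumption 1, and put

$$p:=p_{\rm ZF}(\gamma),\qquad n:=\lceil\lambda^2/p\rceil,\qquad r:=\lceil21M\lambda^2/\ln P\rceil.$$

Since $1/p\le1/Q(\sqrt\gamma)\le\gamma\kappa^{1-\varepsilon/2}$, we have

$$r\le\lambda^2\le n\le2\gamma\kappa\lambda^{-2b-6}=o(K).$$

For $\mathbf A\in\{0,\dots,P-1\}^{r\times n}$, define

$$\mathbf H_{\mathbf A}:=\begin{bmatrix}\sqrt\gamma\,\mathbf I_K\\ \lambda\operatorname{diag}(\mathbf A,\dots,\mathbf A,\mathbf I)\end{bmatrix},$$

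with $\lfloor K/n\rfloor$ copies of $\mathbf A$ and an identity block for the remaining inputs. This matrix has at most $2K$ rows. We have $\|\lambda\mathbf A\|^2\le\lambda^2rnP^2\le8\kappa\gamma/\lambda^2$ and $\lambda^2\le\kappa\gamma/2$. Hence $\mathbf H_{\mathbf A}\in\mathcal H_K(\gamma,\kappa)$.

Given $\mathbf A$, the blocks are independent. In Steps 1 and 2, $\mathbf s\in\mathcal A^n$ denotes the input of one block, and $\mathbf z\sim\mathcal N(\sqrt\gamma\,\mathbf s,\mathbf I)$ is its observation through the upper rows.

*Step 1: Uniform $\mathbf A$.* Rounding the lower observations recovers $\mathbf A\mathbf s$ in every block, together with the remaining inputs, except with probability $Ke^{-\lambda^2/8}$. We show that $\mathbf z$ and $\mathbf A\mathbf s$ almost always determine $\mathbf s$.

For a symbol $a\ne s_i$, let $X_a$ be the likelihood ratio of $a$ against $s_i$ based on $z_i$. It has the law of $e^{2t(w-t)}$, where $w\sim\mathcal N(0,1)$ and $t=\sqrt\gamma\,|a-s_i|/2\ge\sqrt\gamma$. A change of measure gives $\mathbb E[X_a;X_a\le1]=Q(t)$. With $\phi$ the standard normal density,

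$$\mathbb E[X_a^{1/4};X_a>1]=2\phi(t)\int_0^\infty e^{-tu-2u^2}du\le2Q(t).$$

The function $\psi(x):=\min\{x,x^{1/4}\}$ is subadditive, and $(1+x)^{1/4}\le1+\psi(x)$. Moreover, $\Pr(s_i\mid z_i)^{-1}=1+\sum_{a\ne s_i}X_a$. Therefore

$$\mathbb E\Pr(\mathbf s\mid\mathbf z)^{-1/4}\le\big(1+3MQ(\sqrt\gamma)\big)^n\le e^{4M\lambda^2}.$$

The list $\{\mathbf x:\Pr(\mathbf x\mid\mathbf z)\ge e^{-20M\lambda^2}\}$ has at most $e^{20M\lambda^2}$ members. By Markov's inequality, it misses $\mathbf s$ with probability at most $e^{-M\lambda^2}$. Since $P>2M$ is prime, each member $\mathbf x\ne\mathbf s$ satisfies $\mathbf A\mathbf x=\mathbf A\mathbf s$ with probability at most $P^{-r}\le e^{-21M\lambda^2}$.

Averaged over $\mathbf A$, the ML vector error probability is thus at most $3Ke^{-\lambda^2/8}$. With probability $1-o(1)$ over $\mathbf A$, it is at most $e^{-\lambda}$. This is (a) with $c=1/h$.

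*Step 2: Structured $\mathbf A$.* Let $\mathbf A^T=\mathbf C\mathbf V+\mathbf E\bmod P$, where $\mathbf C\in\mathbb Z_P^{n\times\lambda}$ and $\mathbf V\in\mathbb Z_P^{\lambda\times r}$ are uniform and $\mathbf E$ has i.i.d. rounded $\mathcal N(0,\lambda)$ entries. With probability $1-o(1)$, all entries of $\mathbf E$ are at most $\lambda$ in magnitude. Fix such a choice.

We give the receiver additional information. Write $\phi_a(z):=\phi(z-\sqrt\gamma a)$. Suppose that $z_i/\sqrt\gamma$ lies between adjacent alphabet points $a_i$ and $a_i+2$, and that $s_i$ is one of these two points. In that case, *erase* $i$ with probability

$$\min\{\phi_{a_i}(z_i),\phi_{a_i+2}(z_i)\}/\phi_{s_i}(z_i),$$

independently over $i$. Reveal the erased set $\mathcal E$, all symbols outside $\mathcal E$, and the exact value of $\mathbf A\mathbf s$.

Each index is erased with probability $4(1-1/M)(Q(\sqrt\gamma)-Q(2\sqrt\gamma))=(2+o(1))p$. Hence $\mathbb E|\mathcal E|=(2+o(1))\lambda^2$. Given $\mathcal G:=(\mathbf z,\mathcal E,\mathbf s_{\mathcal E^c})$, the erased symbols are $a_i+2t_i$, where the $t_i$ are independent uniform bits. Extend $\mathbf t$ by zeros outside $\mathcal E$.

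Given $\mathcal G$, the vector $\mathbf A\mathbf s$ is determined by $\mathbf A\mathbf t$. This in turn is determined by

$$\mathbf C^T\mathbf t\bmod P,\qquad\mathbf E^T\mathbf t,\qquad\lfloor\mathbf A\mathbf t/P\rfloor,$$

which take at most $P^\lambda$, $(2\lambda|\mathcal E|+1)^r$, and $(|\mathcal E|+1)^r$ values, respectively. By Jensen's inequality, the conditional mutual information satisfies

$$I:=I(\mathbf t;\mathbf A\mathbf s\mid\mathcal G)\le\lambda\ln P+6r\ln\lambda\le127M\lambda^2/b.$$

For each value of $\mathcal G$, the bits are independent. Their individual mutual informations $I_i$ with $\mathbf A\mathbf s$ therefore sum to at most the joint one. By the inequalities of Fano and Pinsker, any guess of $t_i$ errs with probability at least $\frac12-\sqrt{I_i/2}$. By the Cauchy–Schwarz inequality, the expected number of errors in the block is at least

$$\tfrac12\mathbb E|\mathcal E|-\sqrt{\tfrac12I\,\mathbb E|\mathcal E|}\ge\big(1-\sqrt{127M/b}-o(1)\big)\lambda^2\ge(1-\varepsilon/4)\lambda^2.$$

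Since $np=(1+o(1))\lambda^2$ and $n=o(K)$, every detector has SER at least $(1-\varepsilon/2)p$ on $\mathbf H_{\mathbf A}$.

*Step 3: The reduction.* Suppose that the theorem fails for some efficient detector. By Step 1, for all large $\lambda$, its SER on $\mathbf H_{\mathbf A}$ is below $(1-\varepsilon)p$ with probability $1-o(1)$ over uniform $\mathbf A$. By Step 2, its SER is at least $(1-\varepsilon/2)p$ with probability $1-o(1)$ over structured $\mathbf A$.

Given $\mathbf A$, simulate $K^3$ independent transmissions over $\mathbf H_{\mathbf A}$, run the detector on each, and compare the empirical SER with $(1-3\varepsilon/4)p$. Since $p\ge1/K$, Hoeffding's inequality shows that this polynomial-time test distinguishes the two distributions of $\mathbf A$ with advantage $1-o(1)$.

A hybrid argument over the $r$ rows of $\mathbf A$ then gives an LWE distinguisher with advantage $(1-o(1))/r$. This contradicts Assumption 1. ∎
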